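# Active Identification of Linear Dynamical Systems: Exact Constants, Near-Optimal Burn-In, and Marginal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to excite a linear system with $d$ states, under a power constraint, in order to estimate its transition matrix in spectral norm from one trajectory. We give a polynomial time algorithm that competes with the best input policy, including policies that use feedback. For stable systems it determines the sample complexity with its exact constant: $(2+o(1))\sigma^2\log(1/\delta)/(\epsilon^2\lambda_\infty)$, where $\lambda_\infty$ is the value of a semidefinite program. The optimal rate sets in after $\tilde O(\tau d(d+\log\frac1\delta))$ steps, where $\tau$ is the mixing time. We prove that this burn-in is unimprovable in the worst case, up to logarithms. The guarantee extends to every system with spectral radius at most one, with no system-dependent constants.

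## 1 Introduction

The accuracy with which a dynamical system can be identified depends on how it is excited. The best excitation depends in turn on the unknown system, so it has to be learned during the experiment. This paper determines what accuracy is attainable, and how long it takes to learn the excitation that attains it.

We consider the system
$$x_{t+1}=A_*x_t+Bu_t+\eta_t,\qquad x_0=0,\qquad \eta_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I).$$
The matrix $A_*\in\mathbb R^{d\times d}$ is unknown, while $B\in\mathbb R^{d\times p}$ and $\sigma$ are known. The learner observes the states and chooses inputs subject to $\mathbb E\sum_{t<T}\|u_t\|^2\le\gamma^2T$. The state cannot be reset.

Wagenmaker and Jamieson (2020) showed that the difficulty of this problem is governed by the smallest eigenvalue of the state covariance. For stable $A_*$ and large $T$, their algorithm has squared error at most
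$$C\sigma^2\,\frac{d+\log(1/\delta)+\log\det(\cdots)}{T\lambda^{\rm per}}.$$
Here $\lambda^{\rm per}$ is the best smallest eigenvalue attainable by periodic inputs, and the log-determinant is of order $d\log T$. This is optimal up to a constant as $\delta\to0$. In their examples the burn-in grows like the second to fourth power of $1/(1-\rho(A_*))$. They ask whether one can avoid waiting for transients to decay, whether stability can be relaxed, and whether feedback helps.

Our main result, Theorem 2.3, answers these three questions. It has the following consequences.

1. **Exact constant.** The log-determinant disappears from the error bound, and the upper and lower bounds agree up to a factor $1+o(1)$ as $\epsilon,\delta\to0$. The right benchmark allows feedback and can be strictly larger than $\lambda^{\rm per}$.
2. **Near-optimal burn-in.** The burn-in is nearly linear in the mixing time and involves no other system parameter besides $d$. We prove a lower bound that matches it up to logarithms.
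3. **No stability margin.** For every $A_*$ with $\rho(A_*)\le1$, the algorithm competes with the best experiment of length $T/\mathrm{poly}(d,\log(T/\delta))$, repeated for $T$ steps.

### 1.1 Related Works

Besides Wagenmaker and Jamieson (2020), two papers are closest to ours. Wagenmaker, Simchowitz and Jamieson (2021) give an efficient algorithm that is optimal up to constants for smooth losses. They allow unknown $B$ and assume stability. Ito and Proutiere (2026) obtain the spectral norm rate with numerator $d+\log(1/\delta)$ and allow sub-Gaussian noise. Their result holds up to a constant, assumes stability and a state reset, and competes only with inputs that have conditional mean zero. That restriction can cost a factor of order $d$ (Wagenmaker and Jamieson, 2020, Section 2.2). Chatzikiriakos et al. (2025, 2026) treat ARX models and finite hypothesis classes. We are not aware of an earlier result that gives any of the three conclusions above.

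In the classical asymptotic theory, semidefinite programs for closed-loop design appear in Hildebrand et al. (2015). Adaptive designs that attain the oracle asymptotic covariance appear in Gerencsér et al. (2017). For passive identification, Simchowitz et al. (2018) removed mixing assumptions, and Jedra and Proutiere (2019, 2023) proved instance-specific lower bounds and matching rates for stable systems.

Several of our tools are borrowed.

- The test that chooses between exploring and exploiting follows Kearns and Singh (2002). Steering toward states of high leverage appears in Mania et al. (2022).
- The description of policies by their second moments is standard in linear quadratic control; see Cohen et al. (2018).
- Our estimator is an online version of Le Cam's one-step estimator; compare van der Laan and Lendle (2014) and Deshpande et al. (2019).
- We use the small-ball argument of Simchowitz et al. (2018) and the Hellinger supermartingale of Zhang (2006) and Foster et al. (2021).
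- The Gaussian prior in the burn-in lower bound follows Rusmevichientong and Tsitsiklis (2010).

### 1.2 Notation

Throughout, $\delta\in(0,1/4]$, $L=\log(1/\delta)$ and $D=d+L$. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, and $c,C$ may change from line to line. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|w\|_M^2=w^\top Mw$. For a sequence $y=(y_t)_{0\le t<H}$, put $\|y\|^2=\sum_t\|y_t\|^2$ and $[y]=\sum_ty_ty_t^\top$. Matrices act on sequences term by term.

The value of the best experiment of length $H$ on the system with matrix $A$ is
$$\lambda_H(A)=\frac1H\max\Big\{\lambda_{\min}\Big(\mathbb E\sum_{t<H}x_tx_t^\top\Big):\ \mathbb E\sum_{t<H}\|u_t\|^2\le\gamma^2H\Big\},\qquad \lambda_\infty(A)=\sup_H\lambda_H(A).$$
The maximum is over all causal randomized policies, which may know $A$.

This maximum is a semidefinite program. Let $Z_t$ be the second moment matrix of $(x_t,u_t)$. The program $\texttt{Design}_H(A,\gamma^2)$ maximizes $\lambda_{\min}(X)$, where $X=\sum_{t<H}Z_t^{xx}$, subject to
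$$Z_t\succeq0,\quad Z_0^{xx}=0,\quad Z_{t+1}^{xx}=[A\ B]Z_t[A\ B]^\top+\sigma^2I,\quad \sum_{t<H}\operatorname{tr}Z_t^{uu}\le\gamma^2H.$$
Every policy within the budget satisfies these constraints. Conversely, every feasible point is realized by the policy
$$u_t=F_tx_t+\zeta_t,\qquad F_t=Z_t^{ux}(Z_t^{xx})^\dagger,\qquad \zeta_t\sim\mathcal N(0,\,Z_t^{uu}-F_tZ_t^{xx}F_t^\top),\tag{1}$$
with independent $\zeta_t$. Its trajectory is Gaussian with mean zero.

Let $Q=\sigma^2I+\frac{\gamma^2}{2d}BB^\top$, and define
$$\Gamma_H=\sum_{s<H}A^sQ(A^s)^\top,\qquad \bar\Gamma_T=\sum_{s<T}(s+1)^2A^sQ(A^s)^\top .$$
If $\rho(A)<1$, the *mixing time* $\tau(A)$ is the least $k\ge1$ with $A^k\Gamma_\infty(A^k)^\top\preceq\frac14\Gamma_\infty$. If $\|A^k\|\le\beta\bar\rho^k$ for all $k$, with $\bar\rho<1$, then $\tau\le\lceil\log(4\beta^2\|\Gamma_\infty\|/\sigma^2)/(1-\bar\rho)\rceil$. When the argument $A$ is omitted, it is $A_*$.

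Finally, $G(A)$ is the linear map on sequences of length $H$ given by $(G(A)\omega)_t=\sum_{s<t}A^{t-1-s}\omega_s$.

## 2 Main Results

Algorithm 1 divides the trajectory into episodes of length $H$. After a warm-up, it asks before each episode whether its current model can reach states that the data cover poorly. If so, it tries to reach them. If not, it runs the optimal experiment for the model and records a corrected estimate. We state it for $\sigma=1$; in general, divide $x_t$, $u_t$ and $\gamma$ by $\sigma$.

> **Algorithm 1.** *Input:* horizon $T$, episode length $H\ge2$, slack $\alpha\in(0,1/8]$, confidence $\delta$.
>
> Set $N=\lfloor T/H\rfloor$, $n_0=\lceil\alpha N\rceil$ and $\theta=(\alpha d^2/(DN^2))^{1/3}$.
>
> 1. *Warm-up.* In episodes $0,\dots,n_0-1$, play $u_t\overset{iid}\sim\mathcal N(0,\frac{\gamma^2}{2d}\Pi)$, where $\Pi$ projects onto the row space of $B$.
> 2. For $n=n_0,\dots,N-1$, let $V_n=\sum_{t<nH}x_tx_t^\top$ and $\hat A_n=\sum_{t<nH}(x_{t+1}-Bu_t)x_t^\top V_n^{-1}$. Index time from the start of episode $n$. Put $W=V_n^{-1/2}$, $G=G(\hat A_n)$, $f_t=\hat A_n^tx_0$, and
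> $$a_n=\|Wf\|^2+\tfrac12\gamma^2H\|WGB\|^2+\|WG\|_F^2 .$$
>    - *Exploration, if $a_n>\theta$.* Play a top right singular vector $u$ of $WGB$, with $\|u\|^2=\gamma^2H/2$ and $\langle Wf,WGBu\rangle\ge0$.
>    - *Estimation, if $a_n\le\theta$.* Solve $\texttt{Design}_H(\hat A_n,(1-\alpha)\gamma^2)$, obtaining a matrix $X_n$ and a policy (1). Play $u_t=F_tz_t+\zeta_t$, where $z_t=x_t-f_t$. Record
> $$\tilde A_n=\hat A_n+\sum_{t<H}(x_{t+1}-\hat A_nx_t-Bu_t)\,z_t^\top X_n^{-1}.$$
> 3. Return the average $\hat A$ of the recorded matrices, or $0$ if there are none.
>
> Leftover steps receive input zero. Any input that would take the total energy above $\gamma^2T$ is replaced by zero.

Each episode requires one singular value decomposition and at most one semidefinite program, both of polynomial size.

### 2.1 Asymptotic Optimality of Algorithm 1

An algorithm with horizon $T$ is *admissible* if it meets the power constraint for every transition matrix. It is *$(\epsilon,\delta)$-correct at $A$* if $\mathbb P_A(\|\hat A-A\|>\epsilon)\le\delta$. Let $T^*(\epsilon,\delta)$ be the least horizon for which some admissible algorithm is $(\epsilon,\delta)$-correct at every $A$ with $\|A-A_*\|\le3\epsilon$. This is the fixed-horizon form of the local criterion of Jedra and Proutiere (2019).

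**Theorem 2.1.** *Let $A_*$ be any matrix and let $\epsilon>0$. Consider an admissible algorithm with horizon $T$.*

*(a) If it is $(\epsilon,\delta)$-correct within distance $3\epsilon$ of $A_*$, then*
$$T\lambda_T(A_*)\ge\frac{\sigma^2}{\epsilon^2}\Big(\sqrt{1+2\log\tfrac1{2\delta}}-1\Big)^2 .$$

*(b) If it is $(\epsilon,\delta)$-correct within distance $30\epsilon$ of $A_*$, then*
$$T\sup_{\|A-A_*\|\le30\epsilon}\lambda_T(A)\ge\frac{\sigma^2d}{110\,\epsilon^2}.$$

**Theorem 2.2.** *If $\rho(A_*)<1$, then*
$$\lim_{(\epsilon,\delta)\to(0,0)}\frac{\epsilon^2\,T^*(\epsilon,\delta)}{\log(1/\delta)}=\frac{2\sigma^2}{\lambda_\infty(A_*)} .$$
*Algorithm 1, tuned without knowledge of $A_*$, attains this limit up to a factor $1+C\alpha$.*

### 2.2 Suboptimality of Periodic Inputs

Periodic inputs are among the policies that define $\lambda_\infty$, so $\lambda_\infty\ge\lambda^{\rm per}$. The inequality can be strict. Take $d=B=\sigma=1$, $A_*=\rho\in(0,1)$ and $\gamma^2=(1-\rho^2)/8$.

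The best periodic input is constant, so $\lambda^{\rm per}=(1-\rho^2)^{-1}+\gamma^2(1-\rho)^{-2}$. By Lemma B.1, $\lambda_\infty$ is the positive solution of $X=(\rho\sqrt X+\gamma)^2+1$. Hence
$$\frac{\lambda_\infty}{\lambda^{\rm per}}=\frac{(3+\rho)^2}{8+(1+\rho)^2}>1,$$
and the ratio tends to $4/3$ as $\rho\to1$. Feedback gains by pushing the state in the direction in which the noise has already moved it.

### 2.3 Finite Time Performance of Algorithm 1

**Theorem 2.3.** *Let $A_*$ and $B$ be arbitrary, and put*
$$\mu=\log\frac{dH}{\alpha}+\frac1d\log\det\big(\bar\Gamma_T\Gamma_H^{-1}\big).$$
*If $T\ge C_0\,\alpha^{-4}\mu^3\,H\,d\,(d+L)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat A-A_*\|\le(1+C\alpha)\,\sigma\sqrt{\frac{2\log(1/\delta)+Cd\log(1/\alpha)}{T\,\lambda_H(A_*)}} .\tag{2}$$
*Its inputs satisfy $\sum_{t<T}\|u_t\|^2\le\gamma^2T$ surely.*

The system need not reach a steady state, and transients from earlier episodes need not decay. The growth of the state enters only through $\mu$, which limits the episode length but does not appear in (2).

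### 2.4 Necessity of the Burn-In

Theorem 2.3 asks for about $d(d+L)$ episodes. The next result shows that this many mixing times are needed to come within any fixed factor of the optimal rate.

**Theorem 2.4.** *For each $K\ge1$ there is $c_K>0$ with the following property. Let $d\ge1/c_K$, let $k\ge1$ be an integer, and let $1\le T\le c_K\,k\,d(d+L)$. Then there are $B,\gamma,\sigma$ such that, for every admissible algorithm, some stable $A$ with $\tau(A)\le k+2$ satisfies*
$$\mathbb P_A\Big(\|\hat A-A\|>K\sigma\sqrt{\frac{d+L}{T\lambda_\infty(A)}}\Big)>\delta .$$

## 3 Interpreting the Results

In both corollaries below, the choice of $H$ requires no knowledge of $A_*$.

**Corollary 3.1 (Stable systems).** *Let $H$ be the largest integer with $T\ge27C_0\alpha^{-4}HdD\log^3(dH/\alpha)$. If $\rho(A_*)<1$ and*
$$T\ge C\alpha^{-5}\,\tau\,d(d+L)\log^4(d\tau/\alpha),$$
*then with probability at least $1-\delta$, (2) holds with $\lambda_\infty$ in place of $\lambda_H$.*

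With $\alpha=1/8$, accuracy $\epsilon$ is therefore reached once
$$T\ge C\,(d+L)\Big(\frac{\sigma^2}{\epsilon^2\lambda_\infty}+d\tau\log^4(2d\tau)\Big).$$
For small $\epsilon$, the first term is necessary at every stable system and every confidence level. This follows from Theorem 2.1 and the continuity of $\lambda_\infty$ (Lemma B.1). By Theorem 2.4, the time at which this rate takes effect cannot be reduced uniformly over systems by more than the logarithmic factor.

**Corollary 3.2 (Marginally stable systems).** *Suppose $\rho(A_*)\le1$.*

*(a) If $H\ge\max(d,2)$ and $T\ge C_1\alpha^{-4}Hd^4D\log^3(T/\alpha)$, then (2) holds with probability at least $1-\delta$.*

*(b) Take $\alpha=1/8$ and the largest $H$ allowed in (a). For every $\epsilon>0$, Algorithm 1 is $(\epsilon,\delta)$-correct at $A_*$ whenever*
$$T\ge C\,d^4D\,\max\{T^*(\epsilon,\delta),d\}\,\log^3T .$$

The overhead in (b) does not depend on $\epsilon$, $\|A_*\|$, $\|B\|$, $\gamma/\sigma$, the Jordan structure, or the conditioning of the eigenvectors.

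For example, let $A_*$ be orthogonal and $B=I$. The input $u_t=\gamma A_*^t\xi$, with $\xi$ uniform on the sphere, shows that $\lambda_H\ge c\gamma^2H^2/d$. For fixed $d$ and $\delta$, the error of Algorithm 1 is then $\tilde O(T^{-3/2})$.

## 4 Proof Sketch of Theorem 2.3

**Comparing the model with the system.** Earlier analyses bound the sensitivity of the design to $\|\hat A_n-A_*\|$, which introduces powers of the system's gain. We instead compare the laws of one episode under $\hat A_n$ and $A_*$. When $a_n\le\theta$, their Kullback–Leibler divergence is small. Both laws are Gaussian, so quadratic statistics have nearly the same means and variances under them. A similar comparison shows that the model's optimal design has nearly the optimal value.

**Bounding the cost of exploration.** When $a_n>\theta$, the model predicts that the episode will be informative. The model and the system are hard to distinguish until that information has been collected. So the prediction comes true with constant probability, and $\log\det V_n$ grows. This can happen in only an $\alpha$ fraction of the episodes.

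**Controlling the estimation error.** Each $\tilde A_n$ has nearly the optimal conditional variance. Its bias is the product of the distance between the two laws and a prediction error in one direction. A likelihood ratio argument bounds the sum of the squared prediction errors. The average bias is therefore an $O(\alpha)$ fraction of the noise.

## 5 Discussion

Several questions remain open.

- The constant in front of $\log(1/\delta)$ is exact, but the constant in front of $d$ is not.
- The logarithms and the powers of $\alpha$ in the burn-in are probably loose. So is the factor $d^4$ in Corollary 3.2.
- For strictly unstable systems, $\mu$ grows linearly in $T$, and the hypothesis of Theorem 2.3 fails for large $T$.
- The proofs rely on Gaussian noise of known variance and on known $B$.

## Appendix A. Algorithm 1 Performance Results

In all appendices $\sigma=1$. Define
$$m=\Big(\frac{\alpha^4N}{dD}\Big)^{1/3},\qquad\text{so that}\qquad \theta=\frac{dm}{\alpha N},\qquad \kappa^2:=4mD\theta=\frac{4\alpha^3}{m}.$$
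Since $\bar\Gamma_T\succeq\Gamma_H$, we have $\mu\ge1$. The hypothesis of Theorem 2.3 gives $m\ge(C_0/2)^{1/3}\mu$. By taking $C_0$ large, we may assume that $m/\mu$ and $\alpha/\kappa$ exceed any given universal constant. We also have $n_0\ge mD$ and $NH\ge(1-\alpha)T$.

We analyze the algorithm without its energy cap. On the event of Lemma A.2 the cap is never reached, so the two versions coincide there.

Let $\Delta_n=A_*-\hat A_n$. Call episode $n$ *regular* if $n<n_0$ or $\Delta_nV_n\Delta_n^\top\preceq mD\,I$. Regularity and the type of an episode are both determined by its past. In a regular episode $n\ge n_0$,
$$\|\Delta_ny\|^2\le mD\|Wy\|^2\quad\text{for all }y.\tag{3}$$

Condition on the past of episode $n$. This fixes its initial state and its policy. Let $P_M$ be the law of its trajectory $(x_0,\dots,x_H,u_0,\dots,u_{H-1})$ when the transition matrix is $M$. This law is Gaussian, and the chain rule gives
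$$\mathrm{KL}(P_M\,\|\,P_{M'})=\tfrac12\,\mathbb E_M\sum_{t<H}\|(M-M')x_t\|^2.\tag{4}$$
The same identity holds for the trajectory up to a bounded stopping time. We write $P,E$ for the law and expectation under $A_*$, and $\hat P,\hat E$ for those under $\hat A_n$.

The next three lemmas are proved in Appendix C.

**Lemma A.1.** *In a regular estimation episode,*
$$\hat E\|Wx\|^2\le4\theta,\qquad \hat E\|\Delta_nx\|^2\le\kappa^2,\qquad \lambda_{\min}(X_n)\ge\frac{H\lambda_H}{1+2\alpha}.$$
*In particular, $\mathrm{KL}(\hat P\|P)\le\kappa^2$.*

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-5\delta/8$ on which:*

- *every episode is regular, and the total energy is at most $\gamma^2T$;*
- *$\log\det(V_NV_{n_0}^{-1})\le dm/200$;*
- *there are fewer than $n_0$ exploration episodes.*

**Lemma A.3.** *Let $\mathcal R$ be the set of regular estimation episodes. For a unit vector $v$, put $k_n(v)=\hat E\|v^\top\Delta_nx\|^2$. For every fixed $v$ and $\ell>0$,*
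$$\mathbb P\Big(\mathcal E\cap\Big\{\sum_{n\in\mathcal R}k_n(v)>C(\ell+mD/\alpha)\Big\}\Big)\le e^{-\ell}.$$

### A.1 Proof of Theorem 2.3

Fix unit vectors $v,w$ and an episode $n\in\mathcal R$. Put $\tilde w=X_n^{-1}w$ and $s^2=1/(H\lambda_H)$. Define two quadratic polynomials in the trajectory:
$$Y=\sum_{t<H}v^\top(x_{t+1}-\hat A_nx_t-Bu_t)\,\tilde w^\top z_t,\qquad J=\sum_{t<H}(v^\top\Delta_nx_t)\,\tilde w^\top z_t .$$
Then $v^\top(\tilde A_n-A_*)w=Y-v^\top\Delta_nw$.

*Variance.* Under $\hat P$, the sequence $z$ is the planned experiment started from zero. It has mean zero, and $\hat E[z]=X_n$. The residuals $x_{t+1}-\hat A_nx_t-Bu_t$ are standard Gaussian innovations. Hence
$$\operatorname{Var}_{\hat P}Y=\hat E\|\tilde w^\top z\|^2=w^\top X_n^{-1}w\le(1+2\alpha)s^2.$$
Lemmas A.1 and E.2 give $\operatorname{Var}_PY\le(1+C\alpha)s^2$.

*Bias.* Under $P$ the residuals equal $\eta_t+\Delta_nx_t$, so $EY=EJ$. Under $\hat P$, since $x=f+z$ with $f$ deterministic,
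$$\hat EJ=v^\top\Delta_nX_n\tilde w=v^\top\Delta_nw .$$
The conditional mean of $v^\top(\tilde A_n-A_*)w$ is therefore $b_n=EJ-\hat EJ$. By Cauchy–Schwarz and Lemma E.1(b),
$$\hat EJ^2\le\big(\hat E\|v^\top\Delta_nx\|^4\;\hat E\|\tilde w^\top z\|^4\big)^{1/2}\le3(1+2\alpha)\,k_n(v)\,s^2.$$
Lemma E.2 now yields $|b_n|\le C\kappa s\sqrt{k_n(v)}$.

*Summation.* Let $\ell=\log(8/\delta)+2d\log(3/\alpha)$, so that $D\le\ell\le\alpha^2N$. On $\mathcal E$, outside the exceptional event of Lemma A.3,
$$\sum_{n\in\mathcal R}|b_n|\le C\kappa s\sqrt{Nm\ell/\alpha}\le C\alpha s\sqrt{N\ell}.$$
Apply Lemma E.1(a) to the variables $Y\mathbf 1\{n\in\mathcal R\}$. On $\mathcal E$, except with probability $2e^{-\ell}$ in total,
$$\sum_{n\in\mathcal R}v^\top(\tilde A_n-A_*)w\le(1+C\alpha)\,s\sqrt{2N\ell}.$$

Take a union bound over $v,w$ in an $\alpha$-net of the sphere with at most $(3/\alpha)^d$ points. This costs probability $2\delta/8$. Every matrix $M$ satisfies $\|M\|\le(1-2\alpha)^{-1}\max v^\top Mw$, with the maximum over the net.

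On $\mathcal E$, the output is the average over $\mathcal R$, and $|\mathcal R|\ge N-2n_0\ge(1-3\alpha)N$. So with probability at least $1-\delta$,
$$\|\hat A-A_*\|\le(1+C\alpha)\sqrt{\frac{2\ell}{NH\lambda_H}}.$$
Since $NH\ge(1-\alpha)T$, this proves (2). ∎

**Remark (Unknown horizon).** The proof of Lemma A.2 draws excitation only from the second half of the warm-up, and it leaves $\alpha\gamma^2T/4$ of the energy unspent. It is therefore unchanged if the first $\alpha T/8$ or fewer inputs come from another causal rule whose energy is surely at most $\alpha\gamma^2T/8$. One can thus run the algorithm on a single trajectory with horizons $T_i=\lceil8/\alpha\rceil^i$, each run treating the earlier ones as such a prefix. The guarantee then holds at each $T_i$ that satisfies the hypothesis.

## Appendix B. Special Cases of Theorem 2.3

**Lemma B.1.** *Let $\rho(A)<1$. Then $\lambda_\infty(A)$ is the maximum of $\lambda_{\min}(Z^{xx})$ subject to*
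$$Z\succeq0,\qquad Z^{xx}=[A\ B]Z[A\ B]^\top+I,\qquad\operatorname{tr}Z^{uu}\le\gamma^2.\tag{5}$$
*If $H\ge C\alpha^{-1}\tau\log(d\tau/\alpha)$, where $\tau=\tau(A)$, then $\lambda_H(A)\ge(1-4\alpha)\lambda_\infty(A)$. Moreover, $\tau(A')\le2\tau(A)$ for $A'$ near $A$, and $\lambda_\infty$ is continuous at $A$.*

*Proof.* Take any policy of length $H$ within the budget, and let $\bar Z=H^{-1}\sum_{t<H}Z_t$. Then
$$[A\ B]\bar Z[A\ B]^\top+I=\bar Z^{xx}+Z_H^{xx}/H.$$
Adding $\sum_{s\ge0}A^s(Z_H^{xx}/H)(A^s)^\top$ to the $xx$ block of $\bar Z$ gives a solution of (5). So $\lambda_H(A)$ is at most the stated maximum.

Conversely, let $Z$ satisfy (5), and put $X=Z^{xx}$. Draw a fictitious state $\tilde x_0\sim\mathcal N(0,X)$ and set $\tilde x_t=x_t+A^t\tilde x_0$. Apply the rule (1) for $Z$ to $\tilde x_t$. By induction, $(\tilde x_t,u_t)$ has second moment $Z$ for every $t$.

Minkowski's inequality gives $\|w\|_X\le\|A^\top w\|_X+\sqrt{2d}\,\|w\|_Q$. We also have $Q\preceq\Gamma_\infty$ and $\|(A^s)^\top w\|_{\Gamma_\infty}\le2^{-\lfloor s/\tau\rfloor}\|w\|_{\Gamma_\infty}$. Iterating yields
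$$X\preceq8d\tau^2\,\Gamma_\infty.\tag{6}$$
For $t\ge\tau$ we have $\Gamma_t\succeq\frac34\Gamma_\infty$. Thus $\|(A^t)^\top w\|_X\le\alpha\|w\|_{\Gamma_t}$ for all $t\ge t_0:=\lceil C\tau\log(d\tau/\alpha)\rceil$.

Now use this policy with probability $1-\alpha$, and the warm-up input otherwise. The state has second moment $X_t'=(1-\alpha)\mathbb Ex_tx_t^\top+\alpha\Gamma_t$. For $t\ge t_0$,
$$\|w\|_X\le\|w\|_{\mathbb Ex_tx_t^\top}+\alpha\|w\|_{\Gamma_t}\le\big((1-\alpha)^{-1}+\alpha\big)^{1/2}\|w\|_{X'_t}.$$
Hence $\lambda_H(A)\ge(1-4\alpha)\lambda_{\min}(X)$ for $H\ge t_0/\alpha$. Letting $\alpha\to0$ identifies $\lambda_\infty(A)$.

The bound $A^{2\tau}\Gamma_\infty(A^{2\tau})^\top\preceq\Gamma_\infty/16$ and the continuity of $\Gamma_\infty$ give $\tau(A')\le2\tau(A)$ near $A$. By (6), the solutions of (5) are then locally uniformly bounded. The constraints are closed, so $\lambda_\infty$ is upper semicontinuous. Writing inputs as causal functions of the noise shows that $\lambda_\infty$ is a supremum of continuous functions of $A$. It is therefore also lower semicontinuous. ∎

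**Proof of Corollary 3.1.** The condition on $T$ ensures that $H\ge\tau$ and that $H$ satisfies the condition of Lemma B.1. Grouping the terms of $\bar\Gamma_T$ into blocks of length $\tau$ gives
$$\bar\Gamma_T\preceq\tau^2\sum_{j\ge0}(j+1)^24^{-j}\,\Gamma_\infty\preceq3\tau^2\Gamma_\infty\preceq4H^2\Gamma_H .$$
So $\mu\le3\log(dH/\alpha)$, and Theorem 2.3 applies. Lemma B.1 replaces $\lambda_H$ by $\lambda_\infty$. ∎

**Proof of Theorem 2.2.** The lower bound follows from Theorem 2.1(a), since $\lambda_T\le\lambda_\infty$.

For the upper bound, fix $\alpha$. By Lemma B.1, for small $\epsilon$, every $A$ within $3\epsilon$ of $A_*$ has $\tau(A)\le2\tau$ and $\lambda_\infty(A)\ge(1-\alpha)\lambda_\infty$. Corollary 3.1 then gives
$$T^*(\epsilon,\delta)\le(1+C\alpha)\frac{2L+Cd\log(1/\alpha)}{\epsilon^2\lambda_\infty}+C\alpha^{-5}\tau dD\log^4(d\tau/\alpha).$$
Multiply by $\epsilon^2/L$, let $(\epsilon,\delta)\to(0,0)$, and then let $\alpha\to0$. ∎

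**Proof of Corollary 3.2.** (a) For $s<T$, let $r_s$ be the remainder of $\xi^s$ modulo the characteristic polynomial of $A_*$. Then $A_*^s=r_s(A_*)$. If $\nu_1,\dots,\nu_d$ are the eigenvalues, Newton's interpolation formula gives
$$r_s(\xi)=\sum_{j<d}c_j\prod_{i\le j}(\xi-\nu_i).$$
Here $c_j$ is the sum of the $\binom sj$ monomials of degree $s-j$ in $\nu_1,\dots,\nu_{j+1}$.

Since $|\nu_i|\le1$, the absolute values of the coefficients of $r_s$ sum to at most $\sum_{j<d}\binom sj2^j\le(2T)^d$. As $H\ge d$, this gives $\|(A_*^s)^\top w\|_Q\le(2T)^d\|w\|_{\Gamma_H}$. Thus $\bar\Gamma_T\preceq(2T)^{2d+3}\Gamma_H$ and $\mu\le Cd\log(T/\alpha)$. Theorem 2.3 applies.

(b) The condition on $T$ gives $H\ge\max(T^*,d,2)$. The product $H\lambda_H$ is nondecreasing in $H$, because an experiment can be extended with zero input. Theorem 2.1(a) therefore gives $H\lambda_H\ge cL/\epsilon^2$. By (2), the squared error is at most $CDH\epsilon^2/(TL)$. This is at most $\epsilon^2$ when $C_1$ is large. ∎

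## Appendix C. Algorithm 1 Performance Lemmas

### C.1 Proof of Lemma A.1

Any random input with $\mathbb E\|u\|^2\le\gamma^2H$ satisfies
$$\|Wf\|^2+\mathbb E\|WG(Bu+\eta)\|^2\le\|Wf\|^2+2\gamma^2H\|WGB\|^2+2\|WG\|_F^2\le4\theta.\tag{7}$$
Under $\hat P$ we have $x=f+G(Bu+\eta)$, and the second term has mean zero. This proves the first bound. The second follows from (3), and the divergence bound from (4).

For the eigenvalue bound, take an optimal experiment for $A_*$, and write its input $u$ as a causal function of the noise and independent randomness. Put
$$\omega=Bu+\eta,\qquad y=G(A_*)\omega,\qquad \hat y=G\omega .$$
Then $\mathbb E[y]\succeq H\lambda_HI$. Since $y_{t+1}=\hat A_ny_t+\omega_t+\Delta_ny_t$, we have $y=\hat y+G\Delta_ny$.

By (3), $\|\Delta_nG\|^2\le mD\theta\le1/4$. Hence $\|\Delta_ny\|\le2\|\Delta_n\hat y\|$. By (3) and (7), it follows that $\mathbb E\|\Delta_ny\|^2\le4\kappa^2$.

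Let $X^\circ=\mathbb E[G\eta]$, so that $\|w^\top G\|_F=\|w\|_{X^\circ}$. The matrix $X'=(1-\alpha)\mathbb E[\hat y]+\alpha X^\circ$ is feasible for $\texttt{Design}_H(\hat A_n,(1-\alpha)\gamma^2)$: play $u$ with probability $1-\alpha$, and zero otherwise. By the inequalities of Minkowski and Cauchy–Schwarz,
$$\|w\|_{\mathbb E[y]}\le\|w\|_{\mathbb E[\hat y]}+2\kappa\|w\|_{X^\circ}\le\Big(\frac1{1-\alpha}+\frac{4\kappa^2}\alpha\Big)^{1/2}\|w\|_{X'}\le\sqrt{1+2\alpha}\,\|w\|_{X'} .$$
The claim follows because $\lambda_{\min}(X_n)\ge\lambda_{\min}(X')$. ∎

### C.2 Proof of Lemma A.2

Each of the five steps excludes an event of probability at most $\delta/8$. Say that $n\in\{n_0,\dots,N\}$ is *within budget* if $\sum_{t<nH}\|u_t\|^2\le\gamma^2T$.

*Step 1: upper bound on the covariates.* Except with probability $e^{-T/2}$, we have $\sum_{t<T}\eta_t\eta_t^\top\preceq9TI$. If $n$ is within budget, the vectors $\omega_t=Bu_t+\eta_t$ then satisfy
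$$\sum_{t<nH}\omega_t\omega_t^\top\preceq2\gamma^2TBB^\top+18TI\preceq18dTQ.$$
Since $x_t=\sum_{s<t}A_*^s\omega_{t-1-s}$, Minkowski's inequality gives
$$\|w\|_{V_n}\le\sqrt{18dT}\sum_{s<T}\|(A_*^s)^\top w\|_Q.$$
Apply Cauchy–Schwarz with $\sum_s(s+1)^{-2}\le2$. We obtain $V_n\preceq V_+:=36dT\,\bar\Gamma_T$. Note that $V_+/n_0\succeq\Gamma_H$. Also $T/n_0\le2H/\alpha$, so
$$\log\det(V_+\Gamma_H^{-1}/n_0)\le Cd\mu.\tag{8}$$

*Step 2: lower bound on the covariates.* Fix $w$ with $\|w\|_{\Gamma_H}=1$. For $n_0/2<j<n_0$, the variable $w^\top x_{jH}$ is Gaussian with variance one given the history at time $(j-1)H$. So $|w^\top x_{jH}|\ge1/2$ with conditional probability at least $0.6$. By Azuma's inequality, this occurs at least $n_0/4$ times except with probability $e^{-cn_0}$. In that case $\|w\|_{V_{n_0}}\ge\sqrt{n_0}/4$.

Take a maximal subset of $\{\|w\|_{\Gamma_H}=1\}$ that is $\frac18$-separated in the norm of $V_+/n_0$. By comparison of volumes, it has at most
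$$17^d\det(V_+\Gamma_H^{-1}/n_0)^{1/2}\le e^{Cd\mu}$$
points. Since $n_0\ge mD$, a union bound over these points costs at most $\delta/8$. Whenever $V_{n_0}\preceq V_+$, the triangle inequality then gives $V_{n_0}\succeq V_-:=n_0\Gamma_H/64$.

*Step 3: confidence bound.* For a unit vector $v$, let $S_n=\sum_{t<nH}x_t\,v^\top\eta_t$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, for all $n$,
$$\|S_n\|^2_{(V_n+V_-)^{-1}}\le\log\det(I+V_nV_-^{-1})+2\log(1/\delta').$$
Apply this on a $\frac12$-net of the sphere, with $\delta'=5^{-d}\delta/8$.

If $n$ is within budget, then $V_-\preceq V_{n_0}\preceq V_n\preceq V_+$. Consequently
$$\|v^\top\Delta_nV_n^{1/2}\|^2=\|S_n\|^2_{V_n^{-1}}\le2\|S_n\|^2_{(V_n+V_-)^{-1}}.$$
Together with (8), this shows that every $n$ within budget satisfies
$$\|\Delta_nV_n^{1/2}\|^2\le C(d\mu+L)\le mD,\qquad\log\det(V_nV_{n_0}^{-1})\le Cd\mu\le dm/200.\tag{9}$$

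*Step 4: energy.* A warm-up or exploration episode has conditional expected energy at most $\gamma^2H/2$. For a regular estimation episode, Lemmas A.1 and E.2 bound this expectation by
$$(1+C\kappa)(1-\alpha)\gamma^2H\le(1-\alpha/2)\gamma^2H.$$
In all these cases the conditional variance is at most $2\gamma^4H^2$, by Lemma E.1(b). Since $N\ge m^3D/\alpha^4$, Lemma E.1(a) bounds the total energy of the regular episodes by $(1-\alpha/4)\gamma^2T$, except with probability $\delta/8$.

If all episodes before $n$ are regular, then $n$ is within budget, and (9) shows that episode $n$ is regular. By induction all episodes are regular and $N$ is within budget. This proves the first two claims.

*Step 5: exploration.* Consider a regular exploration episode, and let $U=\|Wx\|^2$. By the choice of input,
$$\hat EU=\|W(f+GBu)\|^2+\|WG\|_F^2\ge a_n>\theta.$$
Lemma E.1(b) gives $\hat P(U>\theta/2)\ge1/12$.

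Let $\nu$ be the first $t<H$ with $\sum_{s\le t}\|Wx_s\|^2>\theta/2$, or $H-1$ if there is none. The trajectory up to $\nu$ determines whether $U>\theta/2$. By (3) and the stopped form of (4), the divergence between its laws under $\hat P$ and $P$ is
$$\tfrac12\hat E\sum_{s<\nu}\|\Delta_nx_s\|^2\le mD\theta/4\le\kappa^2.$$
Pinsker's inequality gives $P(U>\theta/2)\ge1/24$.

When $U>\theta/2$, we have
$$\log\det(V_{n+1}V_n^{-1})\ge\log(1+U)\ge\theta/4.$$
By Azuma's inequality, the following holds except with probability $e^{-cn_0}\le\delta/8$: if there are at least $n_0$ regular exploration episodes, then $U>\theta/2$ in at least $n_0/48$ of the first $n_0$. That would give
$$\log\det(V_NV_{n_0}^{-1})\ge n_0\theta/192\ge dm/192,$$
which contradicts (9). ∎

### C.3 Proof of Lemma A.3

Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Recall that $h$ is a metric and that $h^2\le\mathrm{KL}$.

Let $S_n$ be as in Step 3 above. For $n\ge n_0$, the matrix $V_n$ is almost surely invertible, and we define
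$$M_n=\int_{\mathbb R^d}e^{\phi^\top S_n-\phi^\top V_n\phi/2}\,d\phi=(2\pi)^{d/2}\det(V_n)^{-1/2}\exp\big(\tfrac12\|S_n\|^2_{V_n^{-1}}\big).$$
The normalized integrand is the density of $\mathcal N(\phi_n,V_n^{-1})$, where $\phi_n=V_n^{-1}S_n=-\Delta_n^\top v$.

Episode $n$ multiplies the integrand by the likelihood ratio $dP_{A_*+v\phi^\top}/dP$. Hence $M_{n+1}/M_n=d\bar P/dP$, where $\bar P$ is the mixture of $P_{A_*+v\phi^\top}$ over $\phi\sim\mathcal N(\phi_n,V_n^{-1})$.

Put $h_n=h(\bar P,P)$. Then $E\sqrt{M_{n+1}/M_n}=1-h_n^2\le e^{-h_n^2}$. So the process
$$\sqrt{M_n/M_{n_0}}\,\exp\Big(\sum_{n_0\le j<n}h_j^2\Big)$$
is a supermartingale. By Markov's inequality, except with probability $e^{-\ell}$,
$$\sum_nh_n^2\le\ell+\tfrac14\|S_{n_0}\|^2_{V_{n_0}^{-1}}+\tfrac14\log\det(V_NV_{n_0}^{-1}).\tag{10}$$
On $\mathcal E$, the right side is at most $\ell+mD$.

It remains to compare $k_n(v)$ with $h_n^2$ for $n\in\mathcal R$. Let $P',E'$ be the law and expectation under the matrix
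$$A_*+v\phi_n^\top=\hat A_n+(I-vv^\top)\Delta_n.$$
By (4) and Lemma A.1, $\mathrm{KL}(\hat P\|P')\le\kappa^2$. By Lemma E.2, expected squared norms under $\hat P$ and $P'$ agree within a factor of two. Therefore
$$k_n(v)/4\le\mathrm{KL}(P'\|P)=\tfrac12E'\|v^\top\Delta_nx\|^2\le k_n(v)\le\kappa^2.$$
Lemma E.2 now gives $h^2(P',P)\ge c\,k_n(v)$.

On the other hand, by convexity of the divergence and (4),
$$h^2(P',\bar P)\le\mathbb E_\phi\,\mathrm{KL}(P'\|P_{A_*+v\phi^\top})=\tfrac12E'\|Wx\|^2\le4\theta.$$
The triangle inequality yields $k_n(v)\le C(h_n^2+\theta)$. Sum over $\mathcal R$, and use (10) and $N\theta=dm/\alpha$. ∎

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 2.1

Let $V=\sum_{t<T}x_tx_t^\top$.

(a) Expectations are under $A_*$. Let $w$ be a unit eigenvector of $\mathbb EV$ for its smallest eigenvalue $\Lambda$, so that $\Lambda\le T\lambda_T$. Put $S=\sum_{t<T}(w^\top x_t)(w^\top\eta_t)$. Then $\mathbb ES^2=\Lambda$.

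For $r\in(\epsilon,3\epsilon]$, let $\mathbb P_\pm$ be the laws under $A_*\pm r\,ww^\top$. They satisfy
$$\log\frac{d\mathbb P_{A_*}}{d\mathbb P_\pm}=\mp rS+\tfrac12r^2w^\top Vw .$$
Let $\mathcal F_+=\{w^\top(\hat A-A_*)w\le0\}$, and let $\mathcal F_-$ be its complement. Correctness gives $\mathbb P_\pm(\mathcal F_\pm)\le\delta$. With $p_\pm=\mathbb P_{A_*}(\mathcal F_\pm)$, Jensen's inequality gives
$$\mathbb E\Big[\mathbf 1_{\mathcal F_\pm}\log\frac{d\mathbb P_{A_*}}{d\mathbb P_\pm}\Big]\ge p_\pm\log\frac{p_\pm}\delta .$$
Add the two inequalities, and use $p_++p_-=1$ and $\mathbb E|S|\le\sqrt\Lambda$. This gives
$$r\sqrt\Lambda+r^2\Lambda/2\ge\log\frac1{2\delta}.$$
Solve for $\Lambda$ and let $r\downarrow\epsilon$.

(b) Draw $A=A_*+s\,\Xi$, where $s=6\epsilon/\sqrt d$ and $\Xi$ has independent standard Gaussian entries. Then $\|A-A_*\|\le30\epsilon$ with probability at least $1-e^{-9d/2}\ge0.988$. So with probability at least $0.74$, the matrix $A$ lies in this ball and $\|\hat A-A\|\le\epsilon$.

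Given the data, the rows of $A$ are independent Gaussians with covariance $(V+s^{-2}I)^{-1}$. Suppose $\lambda_{\min}(V)\le s^{-2}$, with unit eigenvector $w$. Then $Aw$ is an isotropic Gaussian with variance at least $18\epsilon^2/d$ per coordinate. By Anderson's inequality, the conditional probability of success is at most
$$\mathbb P(\chi_d^2\le d/18)\le(e/18)^{d/2}\le0.39.$$

Thus, with probability at least $0.35$, $A$ lies in the ball and $\lambda_{\min}(V)>s^{-2}$. But $\mathbb E_A\lambda_{\min}(V)\le T\lambda_T(A)$ for every $A$. The claim follows from $0.35/36>1/110$. ∎

### D.2 Proof of Theorem 2.4

*The family of systems.* Let $n=\lfloor(d-1)/2\rfloor$ and $n'=d-1-n$. Both are at least $d/3$ for $d\ge6$. The state is $(y,z,o)\in\mathbb R^n\times\mathbb R\times\mathbb R^{n'}$. With $\rho=1-1/k$ and unknown vectors $a,q$, it evolves by
$$y_{t+1}=u_t^y+\eta_t^y,\qquad z_{t+1}=\rho z_t+a^\top y_t+\eta_t^z,\qquad o_{t+1}=qz_t+u_t^o+\eta_t^o .$$
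Estimating $q$ well requires exciting $z$, which requires learning $a$. Each such matrix satisfies $A^3=\rho A^2$. Hence $A^{k+2}=\rho^kA^2$, and $\tau(A)\le k+2$ because $\rho^{2k}\le e^{-2}$.

Let $S=C_2K^2$ with $C_2$ large, and then choose $c_K$ sufficiently small in terms of $S$. Define
$$\epsilon^2=\frac{48K^2D}{SkT},\qquad R=2\max(\epsilon,\sqrt d),\qquad\gamma^2=2dSk(1+R^2),\qquad r^2=\frac S{k\gamma^2}.$$
Call $(a,q)$ *typical* if $r/2\le\|a\|\le2r$ and $\|q\|\le R$.

*Typical systems have $\lambda_\infty\ge Sk/48$.* Let $e=a/\|a\|$. Play white noise of variance $\gamma^2/(2d)$ in each input coordinate. Add $\frac\gamma2(1+g_t)e$ to $u^y_t$, where the $g_t$ are independent standard Gaussians. The power is at most $\gamma^2$.

The stationary mean is $\bar x=(\gamma e/2,\bar z,q\bar z)$, where $\bar z=k\gamma\|a\|/2$. Note that $Sk/16\le\bar z^2\le Sk$. The stationary covariance dominates that of the latest input. So the stationary second moment in a direction $w=(w_y,w_z,w_o)$ is at least
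$$\Phi(w)=(w^\top\bar x)^2+\tfrac{\gamma^2}4(e^\top w_y)^2+\tfrac{\gamma^2}{2d}\big(\|w_y\|^2+\|w_o\|^2\big).$$
We have $\bar zw_z=w^\top\bar x-\frac\gamma2e^\top w_y-\bar z\,q^\top w_o$ and $\gamma^2/(2d)\ge\bar z^2(1+\|q\|^2)$. Together these give $\bar z^2\|w\|^2\le3\Phi(w)$, which proves the claim.

It now suffices to find a typical system on which the error exceeds $\epsilon$ with probability greater than $\delta$. On every system of the family, admissibility gives $\mathbb E\sum_{t<T}\|y_t\|^2\le2\gamma^2T$.

*Case $L\ge d$.* Let $\mathbb P_0$ be the law for $a=0$, $q=0$. Under it, $\mathbb E_0\sum_tz_t^2\le kT$. Choose $a$ of norm $r$ along a bottom eigenvector of $\mathbb E_0\sum_ty_ty_t^\top$. Let $\mathbb P_\pm$ correspond to this $a$ and $q=\pm2\epsilon e_1$. Both systems are typical. By (4),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\frac{r^2\gamma^2T}{n}+2\epsilon^2kT\le\Big(3Sc_K+\frac{96K^2}S\Big)D\le\frac L4 .$$

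No estimate is within $\epsilon$ of both systems. So the failure event of one of them has $\mathbb P_0$-probability at least $1/2$. Let $p$ be the probability of this event under that system. The data processing inequality gives $L/4\ge\frac12\log(1/p)-\log2$. Hence $p\ge e^{-L/2}/4>\delta$.

*Case $L<d$.* Now $T\le18c_Kkn^2$. Draw $a\sim\mathcal N(0,r^2I/n)$ and $q\sim\mathcal N(0,I/(kT))$ independently. Given the history at time $t$, they remain independent Gaussians. The vector $a$ has some mean $\bar a_t$ and covariance
$$\Sigma_t=\Big(\frac n{r^2}I+\sum_{s<t}y_sy_s^\top\Big)^{-1}.$$
It follows that
$$\mathbb E\|\bar a_T\|^2=\mathbb E\operatorname{tr}(\Sigma_0-\Sigma_T)\le\frac{r^4}{n^2}\,2\gamma^2T\le36Sc_Kr^2,\qquad \mathbb E\sum_t\big((a-\bar a_t)^\top y_t\big)^2\le\frac{2r^2\gamma^2T}n .$$

Apply Doob's inequality to $\max_t\|\bar a_t\|^2$. Apply Markov's inequality to the last sum, to $\sum_t\|y_t\|^2$, and to the energy of the part of $z$ driven by $\eta^z$. With probability at least $0.96$, that energy is at most $100kT$, and
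$$\sum_t(a^\top y_t)^2\le Cr^2\gamma^2T\,(Sc_K+1/n).$$
The filter from $a^\top y$ to $z$ has gain at most $k$. So on this event,
$$\sum_tz_t^2\le CkT\,(1+S^2c_K+S/n)\le C_3kT,$$
provided $c_K\le S^{-2}$ and $n\ge S$. The constant $C_3$ does not depend on $S$.

Given the data, $q$ is an isotropic Gaussian with variance $(kT+\sum_tz_t^2)^{-1}$. Whenever $\sum_tz_t^2\le C_3kT$, the conditional probability of estimating $q$ within $\epsilon$ is therefore at most
$$\mathbb P\big(\chi^2_{n'}\le48(1+C_3)K^2D/S\big)\le\mathbb P(\chi_{n'}^2\le n'/2)\le0.01 .$$
Here we used $D\le6n'$, and that $C_2$ and $d$ are large.

The pair $(a,q)$ is typical with probability at least $0.99$. So with probability at least $0.9$, the system is typical and the error exceeds $\epsilon$. Some typical system thus has failure probability at least $0.9>\delta$. ∎

## Appendix E. Additional Lemmas

**Lemma E.1.** *(a) Let $Y_1,\dots,Y_N$ be adapted. Suppose that, given the past, each $Y_n$ is a polynomial of degree at most two in a Gaussian vector, with variance at most $s^2$. Then, with probability at least $1-e^{-\ell}$,*
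$$\sum_n\big(Y_n-\mathbb E[Y_n\mid\text{past}]\big)\le s\sqrt{2N\ell}+\sqrt2\,s\ell .$$

*(b) If $Y=\|y\|^2$ for a Gaussian vector $y$, then $\operatorname{Var}Y\le2(\mathbb EY)^2$ and $\mathbb P(Y\ge\mathbb EY/2)\ge1/12$.*

*Proof.* (a) After diagonalization, a centered quadratic polynomial has the form $\sum_i[a_i(g_i^2-1)+b_ig_i]$, with independent standard Gaussians $g_i$. Its variance is $\sum_i(2a_i^2+b_i^2)\le s^2$. For $0<t<1/(\sqrt2s)$, its cumulant generating function is
$$\sum_i\Big[-ta_i-\tfrac12\log(1-2ta_i)+\frac{t^2b_i^2}{2(1-2ta_i)}\Big]\le\frac{t^2s^2}{2(1-\sqrt2st)} .$$
By iterated conditioning, the sum is sub-gamma with variance factor $Ns^2$ and scale $\sqrt2s$. The claim is the standard tail bound for such variables (Boucheron et al., 2013, Section 2.4).

(b) If $y\sim\mathcal N(b,\Sigma)$, then $\operatorname{Var}Y=2\operatorname{tr}\Sigma^2+4b^\top\Sigma b\le2(\operatorname{tr}\Sigma+\|b\|^2)^2$. The Paley–Zygmund inequality gives the second claim. ∎

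**Lemma E.2.** *Let $P,P'$ be Gaussian laws with $\mathrm{KL}(P\|P')\le\kappa^2$, where $\kappa\le c$. Then $h^2(P,P')\ge c\,\mathrm{KL}(P\|P')$. Every polynomial $Y$ of degree at most two satisfies*
$$|E'Y-EY|\le C\kappa\sqrt{\operatorname{Var}_PY},\qquad\operatorname{Var}_{P'}Y\le(1+C\kappa)\operatorname{Var}_PY .$$
*If $Y$ is the squared norm of an affine function, then $|E'Y-EY|\le C\kappa\,EY$.*

*Proof.* The divergence is finite, so the two laws have the same affine support. Choose coordinates on it in which $P=\mathcal N(0,I)$ and $P'=\mathcal N(b,S^2)$, with $S=\operatorname{diag}(s_i)$. Then
$$\mathrm{KL}(P\|P')=\sum_i\Big[\log s_i+\frac{1+b_i^2}{2s_i^2}-\frac12\Big],\qquad-\log(1-h^2)=\sum_i\Big[\frac12\log\frac{1+s_i^2}{2s_i}+\frac{b_i^2}{4(1+s_i^2)}\Big].$$
Small $\kappa$ forces every $s_i\in[1/2,2]$. In that range, both summands are within constant factors of $b_i^2+(s_i-1)^2$. This proves the first claim and shows that $\|b\|+\|S-I\|_F\le C\kappa$.

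Write $Y=g^\top Mg+l^\top g+\text{const}$, with $M$ symmetric. Then $\operatorname{Var}_PY=2\|M\|_F^2+\|l\|^2$, and
$$E'Y-EY=\operatorname{tr}\big(M(S^2-I)\big)+b^\top Mb+l^\top b,\qquad\operatorname{Var}_{P'}Y=2\|SMS\|_F^2+\|S(l+2Mb)\|^2 .$$
The two displayed bounds in the statement follow by Cauchy–Schwarz. The last claim then follows from Lemma E.1(b). ∎
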